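# The sharp finite element defect of planar free material optimization under Hashin–Shtrikman bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether mesh refinement recovers the optimal compliance of Hashin–Shtrikman-constrained free material optimization. The setting is plane stress with two well-ordered isotropic phases, elementwise constant designs, and exactly integrated conforming elements on shape-regular triangles or parallelograms. For one loadcase, the answer is negative at every fixed polynomial degree $p$ whenever some continuum optimum has intermediate density, in the spherical regime of the bound, on a set of positive area. Uniform pressure is an example for all phase pairs and all intermediate volume budgets. Restricting the design to realizable laminates does not help. For $Q_p$ elements on squares, the limiting defect is then of exact order $p^{-12}$, and the upper estimate holds for any number of loadcases. With these elements, excluding the densities in $(1-\delta,1)$ restores single-loadcase convergence if $Cp^{-4}\le\delta\le1$, and this order is optimal. Under uniform tractions, the spherical regime is the only obstruction for sufficiently large $p$.

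## 1. Introduction

Tyburec, Stingl and Ma [18] arrange free material optimization (FMO) into a hierarchy of energy bounds. Its last level imposes the Hashin–Shtrikman (HS) bound. They prove that for one loadcase this level has the same continuum value as optimization over all composites. They compute with elementwise constant tensors and eight-node elements, without regularization, and caution that their theorem does not concern a fixed mesh.

We ask whether the discrete model reaches its level of the hierarchy as the mesh size tends to zero. The HS constraint acts on each element separately. A patch of admissible elements may still violate it when the stiffness of the patch is computed by finite elements. We show that this happens at every polynomial degree, and we determine the order of the effect on square meshes.

Sections 1.1 and 1.2 review related work, and Section 1.3 lists the results.

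### 1.1. Energy Bounds and Checkerboards

Optimal energy bounds for well-ordered phases and their attainment by sequential laminates are due to Avellaneda [4] and to Allaire and Kohn [2, 3]; see also [1]. The planar bound has three regimes. In the one dominated by the spherical part of the load, many different microstructures are optimal [10]. Our construction exploits this degeneracy.

The closest earlier work is that of Díaz and Sigmund [8]. They computed the finite element stiffness of a checkerboard of strong and weak material. With four-node elements it is artificially high. With nine-node elements it no longer outperforms optimal laminates. Jog and Haber [11] studied the stability of pairs of displacement and density spaces. Quadratic elements became a standard remedy in homogenization-based design [9, 12, 16]. The patterns found below differ from the black-and-white checkerboard, since they have small amplitude and are almost solid.

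### 1.2. Convergence of Discretized Design Problems

Convergence is known for the variable-thickness sheet [14], which is the Voigt level of the hierarchy. It is also known for a convex scalar two-phase problem [6], in one dimension [7], and for regularized density methods [13]. These results use convexity, explicit solutions or compactness of the designs. We know of no earlier result that decides the question for the HS or laminate model in elasticity at arbitrary degree.

Two familiar facts enter our analysis. The field of a polygonal inclusion has logarithmic corner singularities [15], and polynomials approximate vertex singularities at a doubled rate [5]. We prove the versions we need. We also use Tartar's H-measures [17].

### 1.3. Aims and Contributions

Our goal is to compare the mesh limit of the optimal compliance with its continuum value.

1. We prove single-loadcase nonconvergence for all conforming elements of fixed degree, provided a continuum optimum has a region of intermediate density in the spherical regime (Theorem 3.2). This covers the anisotropic HS model, the orthotropic HS model and rank-two laminates.
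2. For $Q_p$ elements on squares, we bound the relative defect by $Cp^{-12}$ for any number of loadcases (Theorem 3.6). Under the preceding hypothesis the exponent is exact (Corollary 3.7).
3. For the same elements, we locate the cause in a band of densities next to the solid phase. Its width has exact order $p^{-4}$ (Theorems 3.2 and 3.6).
4. We characterize the uniform tractions for which $Q_p$ elements of large fixed degree converge (Theorem 4.1).

The exponents come from a simple balance. An oscillation of amplitude $t$ around the density $1-t$ gains $p^{-4}t^2$ from unresolved corner singularities and loses only $t^3$. The best amplitude is of order $p^{-4}$.

Section 2 fixes notation and Section 3 contains the general theory. Section 4 treats examples, and Section 5 draws conclusions. Two approximation lemmas are proved in Appendix A.

## 2. Notation

Let $\mathbb S$ be the space of symmetric $2\times2$ matrices with the Frobenius product. For a self-adjoint map $G$ on $\mathbb S$, put $G[\eta]=\langle G\eta,\eta\rangle$. The Loewner order is denoted by $\preceq$. We use coordinates $(a,b)\in\mathbb R\times\mathbb R^2$ given by

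$$\eta=aI+\operatorname{dev}\eta,\qquad \operatorname{dev}\eta=\begin{pmatrix}b_1&b_2\\ b_2&-b_1\end{pmatrix}.$$

The isotropic phases satisfy $0\prec E^-\prec E^+$. Their bulk and shear moduli are $\kappa^-,\mu^-$ and $\kappa,\mu$, respectively. Set

$$D=E^+-E^-,\quad S^\pm=(E^\pm)^{-1},\quad R=(S^--S^+)^{-1},\quad Y=\frac{4\kappa\mu}{\kappa+\mu},\quad r=\frac{\kappa^-(\kappa+\mu)}{\mu(\kappa-\kappa^-)}.$$

The density $\rho$ is the fraction of the stiff phase, and always $\theta=1-\rho$.

Polynomials of degree at most $p$ in each variable form the space $Q_p$. The Fourier transform is unitary, and unmarked function norms are $L^2$ norms. Unless stated otherwise, $c,C>0$ depend only on the phases and on the shape regularity of the meshes.

## 3. Methods

Sections 3.1 and 3.2 state the problems and the classical facts we use. Section 3.3 constructs discrete designs that outperform the continuum optimum. Section 3.4 bounds the possible gain.

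### 3.1. Continuum and Discrete Formulations

Let $\Omega$ be a bounded Lipschitz polygon. Let $\mathcal U\subset H^1(\Omega;\mathbb R^2)$ consist of the displacements vanishing on $\Gamma_D\subset\partial\Omega$, and let $\ell_1,\dots,\ell_n\in\mathcal U'$ be the loads. Either $|\Gamma_D|>0$, or $\Gamma_D=\emptyset$ and the loads vanish on rigid motions. The compliance is

$$J(E)=\sum_{i=1}^n\sup_{v\in\mathcal U}\Big\{2\ell_i(v)-\int_\Omega E[\varepsilon(v)]\Big\}.$$

We consider three sets of pairs $(\rho,E)$,

$$\mathcal F_{\rm L}\subset\mathcal F_{\rm C}\subset\mathcal F_{\rm HS}.$$

The first consists of orthogonal sequential laminates of rank at most two, including the pure phases. The second consists of all composites. The third is the set of [18], defined by $E\succeq E^-$ and $E[\varepsilon]\le f^{\rm HS}(\varepsilon;\rho)$ for all $\varepsilon$. The orthotropic model of [18] lies between $\mathcal F_{\rm L}$ and $\mathcal F_{\rm HS}$. For $0\le\delta\le1$, the set $\mathcal F^\delta$ is obtained from $\mathcal F$ by removing the pairs with $1-\delta<\rho<1$.

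Fix $V\in(0,1)$. Let $J^\star(\mathcal F)$ be the infimum of $J$ over measurable $\mathcal F$-valued designs with $\int_\Omega\rho\le V|\Omega|$. Replacing $\mathcal U$ by a finite element space $\mathcal U_h$ defines $J_h$. Its infimum over elementwise constant admissible designs is $J_h^\star(\mathcal F)$.

We use two assumptions on a sequence of meshes with $h\to0$, where $p\ge1$.

- **(M1)** The meshes are shape regular and consist of triangles and parallelograms. The functions in $\mathcal U_h\subset\mathcal U$ are elementwise polynomials of total degree at most $2p$.
- **(M2)** The meshes are uniform square grids of side $h$. The space $\mathcal U_h$ consists of all elementwise $Q_p$ functions in $\mathcal U$, and every $w\in\mathcal U$ is an $H^1$ limit of functions $w_h\in\mathcal U_h$.

Assumption (M1) includes Lagrange and serendipity elements of degree $p$, and it follows from (M2). We write $\Pi_h$ and $\Pi_h^0$ for the elementwise $L^2$ projections onto polynomials of total degree at most $2p$ and onto constants.

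### 3.2. The Bound and Its Spherical Regime

Let $A(\xi)=\mu|\xi|^2I+\kappa\,\xi\otimes\xi$ be the acoustic tensor of $E^+$. For $e=(\cos\vartheta,\sin\vartheta)$, let $\psi$ be the angle between $b$ and $(\cos2\vartheta,\sin2\vartheta)$. Define

$$\Gamma(e)[\eta]=\langle A(e)^{-1}\eta e,\eta e\rangle=\frac{(a+|b|\cos\psi)^2}{\kappa+\mu}+\frac{|b|^2\sin^2\psi}{\mu}.$$

Then $0\preceq\Gamma(e)\preceq S^+$. Since $2(1\pm\cos\psi)\ge\sin^2\psi$, we have

$$g(\eta):=\min_e\Gamma(e)[\eta]=\frac{(|a|-|b|)^2}{\kappa+\mu},\qquad \Gamma(e)[\eta]-g(\eta)\ge c\,|\eta|\,|\operatorname{dev}\eta|\sin^2\psi. \tag{3.1}$$

Put

$$\Phi_g(\varepsilon,\eta,\theta)=E^+[\varepsilon]-2\theta\langle\eta,\varepsilon\rangle+\theta D^{-1}[\eta]-\theta\rho\,g(\eta).$$

For $0\preceq G\preceq S^+$, define $\Phi_G$ by writing $G[\eta]$ in place of $g(\eta)$. As $D^{-1}-\rho G\succeq D^{-1}-S^+\succ0$, we may set

$$E(\theta,G):=E^+-\theta(D^{-1}-\rho G)^{-1},\qquad\text{so that}\qquad E(\theta,G)[\varepsilon]=\min_\eta\Phi_G(\varepsilon,\eta,\theta). \tag{3.2}$$

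We use the following classical facts [1, Sections 2.3 and 4.1], [2–4].

- **(F1)** The HS bound is $f^{\rm HS}(\varepsilon;\rho)=\min_\eta\Phi_g(\varepsilon,\eta,\theta)$.
- **(F2)** The tensors $E(\theta,G)$ with $G\in\mathcal G_{\rm C}:=\operatorname{Conv}\{\Gamma(e):|e|=1\}$ are sequential laminates of density $\rho$. Every composite lies below one of them with the same density.
- **(F3)** On $\mathcal F_{\rm HS}$ one has $E^{-1}[\sigma]\ge f_c(\sigma;\rho)$. For each $(\rho,\sigma)$, equality holds for some laminate in $\mathcal F_{\rm L}$, which we call optimal. Here

$$\begin{aligned}f_c(\sigma;\rho)&=S^+[\sigma]+\theta\max_{\chi\in\mathbb S}\big\{2\langle\sigma,\chi\rangle-R[\chi]-\rho Y|\chi|_{\rm op}^2\big\}\\&=\max_{\eta\in\mathbb S}\big\{S^+[\sigma+\theta\eta]-\theta D^{-1}[\eta]+\theta\rho\,g(\eta)\big\},\end{aligned} \tag{3.3}$$

  where $|\cdot|_{\rm op}$ is the spectral norm. The two expressions correspond under $\eta=E^+\chi$.
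- **(F4)** The value $J^\star(\mathcal F_{\rm C})$ is the infimum over pure-phase designs. For $n=1$, all three sets have the same value (see also [18, Theorem 3.10]):

$$J^\star=\min\Big\{\int_\Omega f_c(\sigma;\rho):\ 0\le\rho\le1,\ \int_\Omega\rho\le V|\Omega|,\ \sigma\in\Sigma\Big\}. \tag{3.4}$$

  Here $\Sigma$ consists of the $L^2$ stresses with $\int_\Omega\langle\sigma,\varepsilon(v)\rangle=\ell_1(v)$ for all $v\in\mathcal U$.

We say that $(\rho,\sigma)$ lies in the *spherical regime* if

$$\sigma\ne0\quad\text{and}\quad(\rho+r)|\sigma_1-\sigma_2|\le\rho\,|\sigma_1+\sigma_2|, \tag{3.5}$$

where $\sigma_1,\sigma_2$ are the principal stresses. This is the second branch of the bound in [18]. For $\rho>0$, it becomes $\det\sigma\ge0$ in the void limit. An equivalent form is

$$\sigma=\alpha\big(\tfrac r2I+N\big),\qquad\alpha\ne0,\quad N\succeq0,\quad\operatorname{Tr}N=\rho. \tag{3.6}$$

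We have $RI=\frac12YrI$, and the subdifferential of $|\cdot|_{\rm op}^2$ at $xI$ is $\{2xM:M\succeq0,\ \operatorname{Tr}M=1\}$. Hence, for $\sigma\neq0$, the unique maximizer $\chi$ in (3.3) is a multiple of $I$ exactly when (3.6) holds. Maximizing over multiples of $I$ gives

$$f_c(\sigma;\rho)\ge F_\rho[\sigma]:=S^+[\sigma]+\frac{\theta(\operatorname{Tr}\sigma)^2}{Y(\rho+r)}=\frac{1+r}{Y}\,\frac{(\operatorname{Tr}\sigma)^2}{\rho+r}-\frac{\det\sigma}{\mu}, \tag{3.7}$$

with equality in the spherical regime.

Let $E$ be optimal for a pair $(\rho,\sigma_0)$ in this regime. The form $E^{-1}-F_\rho$ is positive semidefinite and has $\sigma_0$ in its kernel. The Reuss bound and $F_\rho\succeq S^+$ show that it is at most $\theta(S^--S^+)$. Therefore

$$E^{-1}[\sigma]\le F_\rho[\sigma]+C\theta|\sigma-\sigma_0|^2\qquad\text{for all }\sigma\in\mathbb S. \tag{3.8}$$

### 3.3. Discrete Designs below the Continuum Optimum

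In this section $n=1$ and (M1) holds. For $\sigma\in\Sigma$ and $v\in\mathcal U_h$, we have $\ell_1(v)=\int_\Omega\langle\Pi_h\sigma,\varepsilon(v)\rangle$. Thus

$$J_h(E)\le\int_\Omega E^{-1}[\Pi_h\sigma]. \tag{3.9}$$

An *Airy field* in an open set $B\subset\Omega$ is a stress $\tau=\operatorname{cof}\nabla^2\varphi$, where $\varphi\in H^2$ has compact support in $B$. Adding such a field preserves $\Sigma$. For constant $\sigma_0$, it satisfies $\int_B\det(\sigma_0+\tau)=|B|\det\sigma_0$.

**Lemma 3.1 (Gain from an almost solid pattern).** *Let $B\subset\Omega$ be open and $0<t\le\frac12$. Let $\sigma_0$ be a constant stress of the form (3.6) with $\operatorname{Tr}N=1-t$. There are elementwise constant $\mathcal F_{\rm L}$-designs with $\rho_h\in\{1-2t,1-t,1\}$ and $\rho_h\rightharpoonup1-t$, and Airy fields $\tau_h$, such that*

$$\limsup_{h\to0}\int_B\Big(E_h^{-1}[\sigma_0+\Pi_h\tau_h]-f_c(\sigma_0;1-t)\Big)\le-\alpha^2t^2\,(c_1p^{-4}-C_1t)\,|B|.$$

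*Outside a fixed compact subset of $B$, the field $\tau_h$ vanishes and the design is optimal for $(1-t,\sigma_0)$. The constants $c_1,C_1>0$ depend only on the phases and the shape regularity.*

*Proof.* Choose an open set $B_0\Subset B$ with $|B_0|\ge|B|/2$. Choose $\zeta\in C_c^\infty(B;[0,1])$ equal to one on $B_0$. For independent uniform signs $s_K$, put

$$q_h=\sum_{K\subset B_0}s_K1_K,\qquad\phi_h=\frac1{2\pi}\log|\cdot|*q_h,\qquad X_h=\sum_{K\subset B_0}\|\nabla^2\phi_h-\Pi_h\nabla^2\phi_h\|_{L^2(K)}^2.$$

Plancherel's identity gives $X_h\le\|\nabla^2\phi_h\|^2=\|q_h\|^2\le|B|$. Cross terms vanish in expectation, so Lemma A.2 gives $\mathbb EX_h\ge cp^{-4}|B|$ for small $h$. Likewise,

$$\mathbb E\|q_h\|_{H^{-2}(\mathbb R^2)}^2\le C\sum_{K\subset B_0}|K|^2\le Ch^2|B|.$$

Fix signs for which $X_h-h^{-1}\|q_h\|_{H^{-2}}^2$ is at least its expectation. Then

$$\liminf X_h\ge cp^{-4}|B|,\qquad q_h\rightharpoonup0\ \text{in }L^2.$$

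In particular, $\phi_h\to0$ in $H^1_{\rm loc}$.

Set $\rho_h=1-t+tq_h$ and $\tau_h=\alpha t\operatorname{cof}\nabla^2(\zeta\phi_h)$. Let $E_h$ be optimal for $\rho_h$ and the stress

$$\sigma_{0,h}=\alpha\Big(\frac r2I+\frac{\rho_h}{1-t}N\Big).$$

This pair is in the spherical regime, and $|\sigma_{0,h}-\sigma_0|\le|\alpha|t$. Moreover, $\limsup\|\tau_h\|^2\le\alpha^2t^2|B|$, and

$$\operatorname{Tr}(\sigma_0+\tau_h)=\alpha(r+\rho_h)+o(1)\quad\text{in }L^2.$$

By (3.7) and the determinant identity, $\int_BF_{\rho_h}[\sigma_0+\tau_h]\to|B|f_c(\sigma_0;1-t)$. Since $1-\rho_h\le2t$, estimate (3.8) yields

$$\limsup\int_BE_h^{-1}[\sigma_0+\tau_h]\le|B|f_c(\sigma_0;1-t)+C\alpha^2t^3|B|.$$

Finally, $E_h$ is elementwise constant, so $\Pi_h$ is orthogonal for the complementary energy. Replacing $\tau_h$ by $\Pi_h\tau_h$ lowers that energy by

$$\int_BE_h^{-1}[\tau_h-\Pi_h\tau_h]\ge c\alpha^2t^2X_h.\qquad\square$$

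A continuum optimum need not contain almost solid material. In the spherical regime, such material can be created at no cost. Our hypothesis is the following.

- **(S)** Some minimizer $(\rho^\star,\sigma^\star)$ of (3.4) satisfies $0<\rho^\star<1$ and (3.5) on a set of positive area.

**Theorem 3.2 (Nonconvergence at every fixed degree).** *Assume $n=1$, (M1) and (S). There is $c_0>0$, depending on the problem and the shape regularity but not on $p$, such that*

$$\limsup_{h\to0}J_h^\star(\mathcal F_{\rm L})\le J^\star-c_0p^{-12}.$$

*If the minimizer in (S) has $\operatorname{ess\,sup}\rho^\star<1$, the same estimate holds for $\mathcal F_{\rm L}^\delta$ whenever $\delta\le c_0p^{-4}$.*

*Proof.* Choose $\beta\in(0,\frac12]$ and a set $\Omega_0$ of positive area on which (3.6) holds with

$$\beta\le\rho^\star\le1-\beta,\qquad\beta\le|\alpha|\le1/\beta.$$

Fix $0<t\le\beta$ and a small $\epsilon>0$.

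*Step 1: freezing.* By Lebesgue differentiation and Vitali's theorem, there are finitely many disjoint balls $B_k\Subset\Omega$ with the following properties. Their centres lie in $\Omega_0$, and their total area is at least $|\Omega_0|/2$. On each ball, the root mean square deviation of $(\rho^\star,\sigma^\star)$ from its central value is at most $\epsilon$.

Replace the pair by its central value on each ball. Formula (3.3) gives

$$|f_c(\sigma;\rho)-f_c(\sigma';\rho')|\le C(|\sigma|+|\sigma'|)|\sigma-\sigma'|+C|\sigma'|^2|\rho-\rho'|.$$

So the energy, the volume and the stress in $L^2$ change by $O(\epsilon)$.

*Step 2: layering.* On a given ball, diagonalize $N=n_1e_1\otimes e_1+n_2e_2\otimes e_2$ with $n_1\ge n_2$. Let $\omega$ be the 1-periodic function that equals $1-t-n_2$ on an interval of length

$$\frac{n_1}{1-t-n_2}\in[\beta/2,1]$$

and vanishes on the rest of the period. Its mean is $n_1$. Replace $n_1$ by $\omega(Lx\cdot e_2)$ in both $\rho=n_1+n_2$ and (3.6).

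The pair stays in the spherical regime. By (3.7), $f_c$ is affine in $n_1$ along this family. Hence the changes of volume and energy tend to zero as $L\to\infty$.

The stress increment is $\alpha\operatorname{cof}\nabla^2\big(L^{-2}W(Lx\cdot e_2)\big)$, where $W$ is periodic and $W''=\omega-n_1$. Multiply the potential by a cutoff equal to one on most of the ball, and then take $L$ large. This shows that the increment is arbitrarily close in $L^2$ to an Airy field.

*Step 3: volume.* Set the density to zero on a closed part of the dense layers, of area $O(\epsilon)$, so that the volume constraint becomes strict. We obtain a pair $(\hat\rho,\hat\sigma)$ and a stress $\sigma\in\Sigma$ with

$$\int_\Omega\hat\rho<V|\Omega|,\qquad\|\sigma-\hat\sigma\|=O(\epsilon),\qquad\int_\Omega f_c(\hat\sigma;\hat\rho)\le J^\star+O(\epsilon).$$

There remain open sets $B_k'\subset B_k$ of total area at least $\beta|\Omega_0|/8$. On each of them the pair is constant and satisfies (3.6), with density $1-t$ and $|\alpha|\ge\beta$.

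*Step 4: discretization.* On each element, choose a laminate optimal for $(\Pi_h^0\hat\rho,\Pi_h^0\hat\sigma)$. Its total complementary energy at $\Pi_h^0\hat\sigma$ converges to $\int_\Omega f_c(\hat\sigma;\hat\rho)$. Modify the design inside each $B_k'$ by Lemma 3.1, and let $\tau_h$ be the sum of the Airy fields. The volume constraint holds for small $h$. Applying (3.9) to $\sigma+\tau_h$ gives

$$J_h(E_h)^{1/2}\le\Big(\int_\Omega E_h^{-1}[\Pi_h^0\hat\sigma+\Pi_h\tau_h]\Big)^{1/2}+C\|\sigma-\Pi_h^0\hat\sigma\|.$$

Take $t=\min\{\beta,c_1/(2C_1)\}\,p^{-4}$. Letting $h\to0$ and then $\epsilon\to0$, we find

$$\limsup J_h^\star(\mathcal F_{\rm L})\le J^\star-\tfrac1{16}c_1\beta^3|\Omega_0|\,t^2p^{-4}.$$

For the last assertion, choose $\beta$ so that $\rho^\star\le1-\beta$ almost everywhere. All element densities then lie in $[0,1-t]\cup\{1\}$. $\square$

### 3.4. A Matching Estimate on Square Meshes

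We first put the HS set into the same form as (F2). Let

$$\mathcal G_{\rm HS}=\{G:\ g(\eta)\le G[\eta]\le S^+[\eta]\text{ for all }\eta\}.$$

This set is compact and convex, and it contains $\mathcal G_{\rm C}$. Below, $\bullet$ stands for either ${\rm C}$ or ${\rm HS}$.

**Lemma 3.3 (Dominating tensors).** *If $G\in\mathcal G_\bullet$, then $(\rho,E(\theta,G))\in\mathcal F_\bullet$. Every $(\rho,E)\in\mathcal F_\bullet$ satisfies $E\preceq E(\theta,G)$ for some $G\in\mathcal G_\bullet$.*

*Proof.* For composites this is (F2). For the HS set, the first assertion follows from (F1), (3.2) and $D^{-1}-\rho G\succeq\theta D^{-1}$. The second is immediate when $\rho\in\{0,1\}$.

Otherwise (F1) and $g\ge0$ give $E^+-E\succeq\theta D$. Define $G_0$ by $\theta(E^+-E)^{-1}=D^{-1}-\rho G_0$. The inequality $E[\varepsilon]\le\Phi_g(\varepsilon,\eta,\theta)$, taken at $\varepsilon=\theta(E^+-E)^{-1}\eta$, gives $G_0[\eta]\ge g(\eta)$. Thus

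$$Q(a,b):=(\kappa+\mu)G_0[\eta]-a^2-|b|^2\ge-2|a||b|.$$

Since $Q(0,\cdot)\ge0$, the function $Q(1,\cdot)$ is convex. An affine function therefore separates it from the concave function $-2|b|$. This gives $Q(1,b)\ge2k\cdot b$ for some $|k|\le1$. By homogeneity, $G_0\succeq G$, where

$$G[\eta]=\frac{a^2+|b|^2+2a\,k\cdot b}{\kappa+\mu}.$$

The Cauchy–Schwarz inequality yields $g(\eta)\le G[\eta]\le a^2/\kappa+|b|^2/\mu=S^+[\eta]$. Finally, $G\preceq G_0$ implies $E\preceq E(\theta,G)$. $\square$

For bounded compactly supported $q$ and $\eta\in\mathbb S$, define $u=u[q,\eta]$ by $\hat u=-iA(\xi)^{-1}\eta\xi\,\hat q$. This continuous function solves $\operatorname{div}(E^+\varepsilon(u)-q\eta)=0$ in $\mathbb R^2$. For every $y$ with $\nabla y\in L^2$,

$$\int_{\mathbb R^2}\big(E^+[\varepsilon(y)]-2q\langle\eta,\varepsilon(y)\rangle\big)=\int_{\mathbb R^2}E^+[\varepsilon(y-u)]-\int_{\mathbb R^2}\Gamma(\xi/|\xi|)[\eta]\,|\hat q|^2. \tag{3.10}$$

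If $q$ is constant on the squares of a grid, then $\partial_1\partial_2q=\sum_zj_z\delta_z$. The number $j_z$ is the alternating sum of the four values around the vertex $z$. These numbers control both the approximation error and the energy losses. We write $\mathcal I_p$ for the conforming elementwise operator of Lemma A.1.

**Lemma 3.4 (Vertex estimates).** *Let $q$ be compactly supported and constant on the squares of the unit grid. Let $u=u[q,\eta]$ and $p\ge5$.*

*(a) We have $\|u-\mathcal I_pu\|_{H^1(\mathbb R^2)}^2\le Cp^{-4}|\eta|^2\sum_zj_z^2$.*

*(b) There is a set $Z$ of vertices with $\sum_z|j_z|^s\le C\sum_{z\in Z}|j_z|^s$ for $s=2,3$, such that*

$$\|\varepsilon(u)-\Pi_1^0\varepsilon(u)\|_{L^2(K)}\ge c|\eta||j_z|\qquad\text{whenever }z\in Z\text{ is a vertex of }K.$$

*(c) We have $\int\big(\Gamma(\xi/|\xi|)[\eta]-g(\eta)\big)|\hat q|^2\ge c|\eta||\operatorname{dev}\eta|\sum_zj_z^2$.*

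*Proof.* For $|\nu|=6$, the multiplier taking $q$ to $\partial^\nu u$ is $P(\xi)/|\xi|^4$, where $P$ is a homogeneous vector polynomial of degree nine. Matching its values on the axes gives

$$P(\xi)=\big(P(1,0)\xi_1^5+P(0,1)\xi_2^5\big)|\xi|^4+\xi_1\xi_2\widetilde P(\xi).$$

The distributions $\partial_i^5q$ vanish inside the squares. Hence, inside each square,

$$\partial^\nu u(x)=\sum_zj_z\,k_\nu^\eta(x-z). \tag{3.11}$$

The kernel $k_\nu^\eta$ is linear in $\eta$ and is a combination of seventh derivatives of $|x|^2\log|x|$. Away from the origin it is homogeneous of degree $-5$ and rational, with a power of $|x|^2$ as denominator.

(a) Apply Lemma A.1 on each square $K$ with

$$M_K=C|\eta|\sum_z|j_z|\,(1+\operatorname{dist}(z,K))^{-5},$$

and sum using Young's convolution inequality.

(b) Let $Z$ consist of the vertices $z$ such that $|j_y|\le(1+|y-z|)^2|j_z|$ for all $y$. Given $y$, choose $z$ maximizing $|j_z|(1+|y-z|)^{-2}$. The triangle inequality shows that $z\in Z$. Also $|j_y|\le|j_z|(1+|y-z|)^{-2}$. Raising this to the power $s$ and summing over $y$ proves the first claim.

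Suppose the second claim fails. After normalization and translation, there is a sequence with

$$z=0,\qquad j_0=1,\qquad|\eta|=1,\qquad|j_y|\le(1+|y|)^2,$$

along which $\varepsilon(u)-\Pi_1^0\varepsilon(u)\to0$ on a fixed adjacent square $K$. Sixth derivatives of $u$ are combinations of fifth derivatives of $\varepsilon(u)$. They therefore tend to zero in $\mathcal D'(K)$.

Pass to a subsequence along which $\eta$ and all $j_y$ converge. By dominated convergence, the limiting series (3.11) vanishes on $K$. It converges uniformly in a complex neighbourhood of each point of $\mathbb R^2\setminus\mathbb Z^2$. It is thus real analytic on this connected set and vanishes there.

Consequently $k_\nu^\eta$ is bounded near the origin, so by homogeneity it vanishes off the origin. Its symbol is then a polynomial. For $\nu=(6,0)$, this makes $\xi_1^6A(\xi)^{-1}\eta\xi$ a polynomial. But $|\xi|^4A(\xi)^{-1}\eta\xi$ is a cubic, and $|\xi|^4$ is coprime to $\xi_1$. The cubic must vanish, which contradicts $|\eta|=1$.

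(c) The function $\xi_1\xi_2\hat q(\xi)$ is $2\pi$-periodic in each variable, with Fourier coefficients proportional to $j_z$. Keep only the two period cells centred at $(20\pi,0)$ and $(20\pi,20\pi)$. On them, $|\xi_1\xi_2|\le C$. At corresponding points, the angles $\psi$ in (3.1) differ by $\pi/2$ up to an error below $1/4$. The two values of $\sin^2\psi$ therefore sum to at least $1/2$. Now use (3.1) and Parseval's identity. $\square$

**Proposition 3.5 (Limit inequality for discrete designs).** *Assume (M2) and $p\ge5$. Let $E_h=E(\theta_h,G_h)$ be elementwise constant, with $G_h\in\mathcal G_\bullet$ and $\theta_h\notin(0,\delta)$, where $0\le\delta\le1$. There are a subsequence with $\theta_h\overset{*}{\rightharpoonup}\theta$ and a measurable field $G\in\mathcal G_\bullet$ such that, for every load $\ell$, every $w\in\mathcal U$ and every $\eta\in L^2(\Omega;\mathbb S)$,*

$$\liminf_{h\to0}\sup_{v\in\mathcal U_h}\Big\{2\ell(v)-\int_\Omega E_h[\varepsilon(v)]\Big\}\ge2\ell(w)-\int_\Omega\Phi_G(\varepsilon(w),\eta,\theta)-Cp^{-12}\|\eta\|^2. \tag{3.12}$$

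*(i) If $\delta\ge Cp^{-4}$, the last term can be omitted.*

*(ii) If $\eta$ is constant and $|\operatorname{dev}\eta|\ge Cp^{-4}|\eta|$, the last term can be omitted on replacing $\Phi_G$ by $\Phi_g$.*

*Proof. Step 1: the limit design.* Extract weak-$*$ limits $\theta$ of $\theta_h$, $m$ of $(\theta_h-\theta)^2$, and $H$ of $\theta_h\rho_hG_h$. Since $\theta_h\rho_h\overset{*}{\rightharpoonup}\theta\rho-m$, convexity gives $H\in(\theta\rho-m)\mathcal G_\bullet$.

Extract also the H-measure of $\theta_h-\theta$ [17]. It is a nonnegative measure in position and direction, with spatial marginal $m\,dx$. Integrating $\Gamma$ over the directions yields a field $\Lambda\in m\,\mathcal G_{\rm C}$ such that

$$\int\Gamma(\xi/|\xi|)[\eta]\,\big|\big(1_B(\theta_h-\theta)\big)^{\wedge}\big|^2\to\int_B\Lambda[\eta] \tag{3.13}$$

for all squares $B\Subset\Omega$ and all constant $\eta$. Indicator functions are allowed because the sequence is uniformly bounded. By convexity, $H+\Lambda=\theta\rho G$ with $G\in\mathcal G_\bullet$.

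*Step 2: test functions.* By $L^2$ continuity, we may assume that $\eta$ is constant on finitely many squares with disjoint closures in $\Omega$ and is zero elsewhere. In case (ii), we use the given constant on every square. The corrections for different squares will have disjoint supports, so we describe one square $B$.

Let $B_h$ be the union of the elements contained in $B$. Let $\zeta$ be a cutoff equal to one near $\overline B$. Put

$$q_h=1_{B_h}(\theta_h-\Pi_h^0\theta),\qquad u_h=u[q_h,\eta],\qquad y_h=\mathcal I_p(\zeta u_h),\qquad X_s=h^2\sum_z|j_z|^s,$$

where the $j_z$ belong to $q_h$. Note that $|j_z|\le4$.

Since $q_h\rightharpoonup0$, we have $u_h\rightharpoonup0$ in $H^1_{\rm loc}$. Outside any neighbourhood of $\overline B$, the convolution kernel is smooth and decaying. There $u_h\to0$ in $C^1$ and $\nabla u_h\to0$ in $L^2$. Lemma 3.4(a), after scaling, gives

$$y_h\rightharpoonup0\ \text{in }H^1,\qquad\|\nabla(y_h-u_h)\|_{L^2(\mathbb R^2)}^2\le Cp^{-4}|\eta|^2X_2+o(1). \tag{3.14}$$

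We test with $v_h=w_h+y_h$, where $w_h\in\mathcal U_h$ converges to $w$.

*Step 3: the energy.* Write $\tilde\varepsilon(v)=\varepsilon(v)-\Pi_h^0\varepsilon(v)$. Apply (3.2) to the mean strain on an element $K$, and apply $E_h\preceq E^+-\theta_hD$ to the fluctuation. This yields

$$\int_KE_h[\varepsilon(v_h)]\le\int_K\Phi_{G_h}(\varepsilon(v_h),1_{B_h}\eta,\theta_h)-\int_K\theta_hD[\tilde\varepsilon(v_h)]. \tag{3.15}$$

By weak convergence, the first terms on the right sum to

$$\int_\Omega\big(E^+[\varepsilon(w)]-2\theta\langle\eta,\varepsilon(w)\rangle+\theta D^{-1}[\eta]-H[\eta]\big)+\int\big(E^+[\varepsilon(y_h)]-2q_h\langle\eta,\varepsilon(y_h)\rangle\big)+o(1).$$

By (3.10), (3.13) and (3.14), this is at most

$$\int_\Omega\Phi_G(\varepsilon(w),\eta,\theta)+Cp^{-4}|\eta|^2X_2+o(1). \tag{3.16}$$

*Step 4: the fluctuation term.* Let $\theta_z$ be the largest value of $\theta_h$ on the four elements at $z$. Lemma 3.4(b), estimate (3.14) and $\tilde\varepsilon(w_h)\to0$ give

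$$\int_\Omega\theta_hD[\tilde\varepsilon(v_h)]\ge c|\eta|^2h^2\sum_{z\in Z}\theta_zj_z^2-Cp^{-4}|\eta|^2X_2-o(1).$$

Split $j_z=j_z'-j_z''$ according to $q_h=1_{B_h}\theta_h-1_{B_h}\Pi_h^0\theta$. The second function converges in $L^1$, so continuity of translations gives $h^2\sum|j_z''|\to0$. Moreover, $\theta_z\ge|j_z'|/2$, and $\theta_z\ge\delta$ whenever $j_z'\ne0$. Hence

$$\theta_zj_z^2\ge\tfrac12|j_z|^3-8|j_z''|,\qquad\theta_zj_z^2\ge\delta j_z^2-2|j_z''|.$$

Combining these estimates with Lemma 3.4(b), we obtain

$$\int_\Omega E_h[\varepsilon(v_h)]\le\int_\Omega\Phi_G(\varepsilon(w),\eta,\theta)+|\eta|^2\big(Cp^{-4}X_2-c\max\{X_3,\delta X_2\}\big)+o(1).$$

For every real $j$, we have $Cp^{-4}j^2-c|j|^3\le C'p^{-12}$. At most $(|B|+o(1))h^{-2}$ vertices contribute. Since $\ell(v_h)\to\ell(w)$, this proves (3.12). If $\delta$ is at least a sufficiently large multiple of $p^{-4}$, the bracket is nonpositive, which proves (i).

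For (ii), use $H[\eta]\ge(\theta\rho-m)g(\eta)$ in Step 3, and use Lemma 3.4(c) in place of (3.13). As $\|q_h\|^2\to\int_Bm$, the bound (3.16) becomes

$$\int_\Omega\Phi_g(\varepsilon(w),\eta,\theta)+|\eta|\big(Cp^{-4}|\eta|-c|\operatorname{dev}\eta|\big)X_2+o(1).$$

Dropping the last term of (3.15) completes the proof. $\square$

**Theorem 3.6 (Size and removal of the defect).** *Assume (M2), with any number of loadcases. There is $C$, depending only on the phases, such that for $\bullet\in\{{\rm C},{\rm HS}\}$,*

$$(1-Cp^{-12})\,J^\star(\mathcal F_\bullet)\le\liminf_{h\to0}J_h^\star(\mathcal F_\bullet)\le\limsup_{h\to0}J_h^\star(\mathcal F_\bullet)\le J^\star(\mathcal F_\bullet).$$

*If $Cp^{-4}\le\delta\le1$, then $J_h^\star(\mathcal F_{\rm C}^\delta)\to J^\star(\mathcal F_{\rm C})$. If in addition $n=1$, then $J_h^\star(\mathcal F^\delta)\to J^\star$ whenever $\mathcal F_{\rm L}\subset\mathcal F\subset\mathcal F_{\rm HS}$.*

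*Proof.* By enlarging $C$, we may assume $p\ge5$. Take almost optimal designs along a subsequence realizing the lower limit. By Lemma 3.3, we may assume that they have the form $E(\theta_h,G_h)$.

The limit design $E(\theta,G)$ of Proposition 3.5 is admissible. For each load $\ell_i$, let $w$ be its equilibrium displacement and put $\eta=(D^{-1}-\rho G)^{-1}\varepsilon(w)$. Then $\|\eta\|^2\le C\ell_i(w)$. By (3.2), the right-hand side of (3.12) is at least $(1-Cp^{-12})\ell_i(w)$. Summation proves the lower estimate, which is trivial if the prefactor is negative. In the same way, Proposition 3.5(i) gives

$$\liminf J_h^\star(\mathcal F_\bullet^\delta)\ge J^\star(\mathcal F_\bullet)\qquad\text{for }\delta\ge Cp^{-4}.$$

For the upper estimates, take any admissible design and insert the weak phase on a small set, so that the volume constraint is strict. Approximate the result in measure by elementwise constant designs with values in the same set. The compliance $J$ is continuous under this approximation, and $J_h\le J$. This gives the upper estimate for $\mathcal F_\bullet$. For $\mathcal F^\delta$, apply the argument to pure-phase designs and use (F4). $\square$

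**Corollary 3.7 (Exact order).** *Assume $n=1$, (M2) and (S), and let $\mathcal F_{\rm L}\subset\mathcal F\subset\mathcal F_{\rm HS}$. For every $p\ge1$,*

$$c_0p^{-12}\le J^\star-\limsup_{h\to0}J_h^\star(\mathcal F)\le J^\star-\liminf_{h\to0}J_h^\star(\mathcal F)\le CJ^\star p^{-12}.$$

*If the degree $p_h$ varies with the mesh and (M2) holds for $p=1$, then $J_h^\star(\mathcal F)\to J^\star$ if and only if $p_h\to\infty$.*

*Proof.* The estimates follow from Theorems 3.2 and 3.6. If $p_h$ does not tend to infinity, it is constant along a subsequence, and Theorem 3.2 applies. If $p_h\to\infty$, the lower limit is at least $J^\star$ because $J_h^\star$ is nondecreasing in the degree. The upper estimate in the proof of Theorem 3.6, applied to pure-phase designs, does not depend on the degree. $\square$

## 4. Results for Uniform Tractions

We now take $n=1$, $\Gamma_D=\emptyset$ and $\ell_1(v)=\int_\Omega\langle\sigma_0,\varepsilon(v)\rangle$, with a constant stress $\sigma_0\ne0$. For these loads, hypothesis (S) can be checked directly.

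### 4.1. A Convergence Criterion

**Theorem 4.1 (Dichotomy for uniform tractions).** *The constant pair $(V,\sigma_0)$ minimizes (3.4). Let $\mathcal F_{\rm L}\subset\mathcal F\subset\mathcal F_{\rm HS}$.*

1. *If $(V,\sigma_0)$ satisfies (3.5), then $\limsup J_h^\star(\mathcal F)<J^\star$ under (M1), for every $p$.*
2. *Otherwise, $J_h^\star(\mathcal F)\to J^\star$ under (M2), for every sufficiently large fixed $p$.*

*Proof.* Put $\theta_0=1-V$. Let $\eta$ be the maximizer in (3.3) at $(\sigma_0,V)$, and let $\varepsilon_0=S^+(\sigma_0+\theta_0\eta)$. For any admissible density, set

$$q=1_\Omega(\theta-\theta_0),\qquad u=u[q,\eta],\qquad w=\varepsilon_0x+u.$$

Then $\int q\ge0$. Expansion gives

$$\begin{aligned}2\ell_1(w)-\int_\Omega\Phi_g(\varepsilon(w),\eta,\theta)={}&|\Omega|f_c(\sigma_0;V)+\lambda\int_\Omega q\\&-\int_\Omega\big(E^+[\varepsilon(u)]-2q\langle\eta,\varepsilon(u)\rangle+g(\eta)q^2\big).\end{aligned}$$

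Here $\lambda$ is the $\theta$-derivative at $\theta_0$ of the expression maximized in the second line of (3.3). By the first line, it equals the maximum appearing there plus $\theta_0Y|\chi|_{\rm op}^2$. So $\lambda\ge0$.

The last integral can only increase when extended to $\mathbb R^2$. There it is nonpositive, by (3.10) and (3.1). Thus

$$2\ell_1(w)-\int_\Omega\Phi_g(\varepsilon(w),\eta,\theta)\ge|\Omega|f_c(\sigma_0;V). \tag{4.1}$$

Together with (F1), this proves that the constant pair is optimal. The first case now follows from Theorem 3.2.

In the second case, $\operatorname{dev}\eta\ne0$ by Section 3.2. Lemma 3.3, Proposition 3.5(ii) and (4.1) give $\liminf J_h^\star(\mathcal F_{\rm HS})\ge J^\star$ once $p\ge5$ and $p^4\ge C|\eta|/|\operatorname{dev}\eta|$. Approximation of pure-phase designs, as in Theorem 3.6, gives the upper estimate. $\square$

A uniform pressure satisfies (3.5) for all phases and all $V\in(0,1)$. Its optimal density $V$ is bounded away from one. Theorems 3.2 and 3.6 therefore show that $p^{-4}$ is the exact order of the band that must be removed.

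### 4.2. Eight-Node Elements

For the element used in [18], a periodic pattern gives an explicit estimate. We follow the cell calculation of [8]. Let $\Omega$ be the unit square, let $\sigma_0=I$, and let $1/h$ be even. Arrange two isotropic tensors in a checkerboard. Denote their mean moduli by $\bar\kappa,\bar\mu$ and their bulk moduli by $\bar\kappa\pm d$.

Impose a spherical mean strain of trace $t$. By symmetry, the periodic discrete corrector is $\pm\gamma\,(x(1-y^2),\,y(1-x^2))$ in element coordinates on $[-1,1]^2$. The mean energy is

$$\bar\kappa t^2+\tfrac83\,d\,t\gamma+\tfrac{88}{45}(\bar\kappa+\bar\mu)\gamma^2.$$

Minimizing over $\gamma$ gives the discrete bulk modulus

$$\kappa^\#=\bar\kappa-\frac{10}{11}\,\frac{d^2}{\bar\kappa+\bar\mu}.$$

Let $\sigma_h$ be the periodic discrete stress with mean $I$. The bounded field $\sigma_h-I$ tends weakly to zero and annihilates the strains of compactly supported finite element functions. Let $v_h\in\mathcal U_h$ be bounded in $H^1$. For a smooth cutoff $\zeta$, the function $\zeta v_h$ differs from its nodal interpolant by $O(h)$ in $H^1$. Rellich's theorem, followed by $\zeta\to1$, gives $\int_\Omega\langle\sigma_h-I,\varepsilon(v_h)\rangle\to0$. Applying this to the discrete states shows that

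$$\limsup J_h(E_h)\le\int_\Omega E_h^{-1}[\sigma_h]=1/\kappa^\#.$$

Take the material data of [18]: Young's modulus $1$, Poisson's ratio $0.3$ and $E^-=10^{-6}E^+$. For $V=0.9$, alternate $E^+$ with $E(0.2,G)$, where $G[\eta]=(a^2+|b|^2)/(\kappa+\mu)$. The latter tensor is HS-admissible by Lemma 3.3. Its bulk and shear moduli are $5/12$ and $5/18$, up to errors of order $10^{-6}$. We obtain

$$\limsup_{h\to0}J_h^\star(\mathcal F_{\rm HS})\le1.8416,\qquad J^\star=F_V[I]=1.8444\ldots$$

A defect of at least $0.15\%$ survives mesh refinement.

## 5. Conclusions

The single-loadcase HS model is exact in the continuum, but under (S) no conforming discretization of type (M1) reaches its value. The laminate model has the same defect. Agreement between the two models on a common mesh therefore does not establish convergence.

For $Q_p$ elements on squares, the defect under (S) has exact order $p^{-12}$. It disappears when a density band of width $Cp^{-4}$ next to the solid phase is excluded.

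We have not computed the constants in the general estimates. In particular, we do not claim that excluding a band repairs quadratic elements, and we have not checked (S) for the benchmarks of [18]. Reduced integration, nonconforming elements and three-dimensional problems are not covered.

## Appendix A. Polynomial Approximation at Vertices

We use the classical Markov and Nikolskii inequalities on the unit square. For $P\in Q_k$ and $k\ge1$,

$$\|P\|_\infty\le Ck^2\|P\|,\qquad\|\nabla P\|\le Ck^2\|P\|,\qquad\|\nabla P\|_\infty\le Ck^2\|P\|_\infty. \tag{A.1}$$

**Lemma A.1 (Conforming approximation).** *For $p\ge5$, there is a bounded projection $\mathcal I_p:C([0,1]^2)\to Q_p$ that acts on the trace on each side by one fixed univariate operator. If $w$ is continuous, smooth in the open square, and satisfies $|\nabla^6w|\le Md^{-5}$, where $d$ is the distance to the corners, then*

$$\|w-\mathcal I_pw\|_{H^1}\le CMp^{-2}.$$

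*Proof. Step 1: approximation in $L^2$.* Subtract the Taylor polynomial of degree five at the centre. Integration along segments from the centre gives

$$|\nabla^jw|\le CMd^{1-j}\quad(2\le j\le6),\qquad|\nabla w|\le CM(1+|\log d|).$$

Let $k\ge5$ and $s=k^{-2}$. At each corner, take the affine Taylor polynomial of $w$ at the point of the diagonal at distance $s$. It differs from $w$ by at most $CMs$ within distance $2s$ of that corner. Replace $w$ by this polynomial where $d\le s$, with a smooth transition on $s\le d\le2s$. The resulting function $w_s$ satisfies

$$\|w-w_s\|\le CMs^2,\qquad|\nabla w_s|\le CM(d+s)^{-1},\qquad|\nabla^jw_s|\le CM(d+s)^{1-j}\quad(2\le j\le6).$$

Let $\mathcal L_i=-\partial_i\,x_i(1-x_i)\,\partial_i$ be the Legendre operator, with eigenvalues $l(l+1)$. The coefficient of $\partial_i^j$ in $\mathcal L_i^3$ is $O(d^{\max\{j-3,0\}})$. Hence $|\mathcal L_i^3w_s|\le CM(d+s)^{-2}$ and $\|\mathcal L_i^3w_s\|\le CM/s$. The $L^2$ projection $P_k$ onto $Q_k$ therefore satisfies

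$$\|w-P_kw\|\le CM(s^2+k^{-6}s^{-1})\le CMk^{-4}. \tag{A.2}$$

*Step 2: the operator.* With the Legendre polynomials $L_l$, put

$$\omega_p(x)=(1-x)\,p^{-2}\sum_{l<p}(2l+1)L_l(1-2x).$$

Then $\omega_p(0)=1$, $\omega_p(1)=0$ and $\|\omega_p\|\le1/p$. Let $\pi_p$ be the univariate $L^2$ projection onto degree $p$, and define

$$T_pv(x)=\pi_pv(x)+(v-\pi_pv)(0)\,\omega_p(x)+(v-\pi_pv)(1)\,\omega_p(1-x).$$

This projection preserves endpoint values, so $\mathcal I_p=T_p\otimes T_p$ has the stated trace property. A polynomial $v$ of degree $k$ has endpoint values at most $(k+1)\|v\|$ in modulus. It follows that $\|\mathcal I_pP\|\le C(k/p)^2\|P\|$ for $P\in Q_k$ and $k\ge p$. By (A.1),

$$\|P-\mathcal I_pP\|_{H^1}\le Ck^2\|P\|.$$

Now write $w=P_pw+\sum_{l\ge1}(P_{2^lp}-P_{2^{l-1}p})w$. By (A.1) and (A.2), the series converges uniformly and in $H^1$. Summing the last estimate over its terms gives $CM\sum_l(2^lp)^{-2}\le CMp^{-2}$. $\square$

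**Lemma A.2 (Unresolved part of the element potential).** *Let $K$ be a shape-regular triangle or parallelogram, and let $\phi_K=\frac1{2\pi}\log|\cdot|*1_K$. Every matrix polynomial $P$ of total degree at most $2p$ satisfies*

$$\|\nabla^2\phi_K-P\|_{L^2(K)}^2\ge cp^{-4}|K|.$$

*Proof.* Scale $K$ to unit diameter and use the complex coordinate $z$. By the Cauchy–Pompeiu formula,

$$f(z):=\bar z-4\partial_z\phi_K=\frac1{2\pi i}\oint_{\partial K}\frac{\bar y\,dy}{y-z}\qquad\text{in }K.$$

Differentiating twice and integrating by parts along the sides gives

$$f''(z)=\sum_l\frac{\gamma_l}{z-z_l},\qquad|\gamma_l|=\frac{\sin\alpha_l}{\pi}\ge c.$$

Here $z_l$ are the vertices and $\alpha_l$ are the angles. The function $F=f'=-4\partial_z^2\phi_K$ is a linear combination of entries of $\nabla^2\phi_K$. It suffices to bound its approximation error from below.

Let $K'\subset K$ be the parallelogram at $z_1$ spanned by one third of each adjacent side. Identify it affinely with the unit square, with uniformly bounded distortion. Let $F_k$ be the $L^2(K')$ projection of $F$ onto $Q_k$. Lemma A.1, applied to $f$, gives $\|F-F_k\|\le Ck^{-2}$ for $k\ge5$.

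By (A.1), $\|\nabla(F_{2k}-F_k)\|_\infty\le Ck^2$. Also $\|\nabla F_5\|_\infty\le C\|F\|\le C$. Hence $\|\nabla F_k\|_\infty\le Ck^2$ for $k=5\cdot2^l$.

Thus, on $K'$, the function $F-F_k$ is $\gamma_1\log(z-z_1)$ plus a function with Lipschitz constant at most $Ck^2$. On the sector of small radius $s$ at $z_1$, scaling shows that the logarithmic term has $L^2$ distance at least $cs$ from the constants. Therefore

$$\|F-F_k\|_{L^2(K')}\ge cs-Ck^2s^2.$$

Choosing $s$ as a small multiple of $k^{-2}$ gives $\|F-F_k\|_{L^2(K')}\ge ck^{-2}$. Finally, take $k=5\cdot2^l\in[2p,5p]$. Then $Q_k$ contains all polynomials of total degree at most $2p$. $\square$
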